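\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Polling Decentralized Observers of Discrete-Event Systems:\\ How Many Must Be Asked?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A large system may be watched by many agents, each of which sees only some of its events. Tripakis and Rudie~\cite{TR} introduced the {\em at least one can tell} condition (OCT), under which some agent always knows whether the behavior of the system was good or bad. Which agent knows depends on the behavior. An operator who wants the verdict, and who has to contact the agents one at a time, therefore faces a question that OCT leaves open: how many of the $n$ agents must be asked?

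We answer this question when the plant is {\em unrestricted}, meaning that every sequence of events is possible. In that case OCT implies that a randomized strategy, which never errs, obtains the verdict after asking at most $2\log_2 n+2$ agents in expectation. This holds for every specification and every assignment of events to agents, and the agents need only finite memory. The reason is that agents who cannot tell are forced to know a good deal about who else cannot. The bound extends to any plant that has observers which never contradict one another, even on words outside the plant.

Still for unrestricted plants, we show that the bound is optimal up to a constant factor and that randomness is essential. A deterministic strategy may have to ask {\em all} $n$ agents, even if every event is seen by at most three of them. Three is the exact threshold: if every event is seen by at most two agents, then asking {\em two fixed agents} always suffices. We also give an exponential gap between deterministic and randomized strategies for specifications with small automata. Finally, we show that the logarithmic bound fails if OCT is weakened to decomposability, and that it fails for some restricted plants, even synchronous products of local components.

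\section{Background}

\subsection{Preliminaries}

Let $\Sigma$ be a finite alphabet of {\em events}. There are $n\ge2$ agents, numbered by $[n]=\{1,\dots,n\}$. Agent $i$ {\em observes} the events in $\Sigma_i\subseteq\Sigma$. The projection $P_i$ erases all other events, and $P_i(\rho)$ is the {\em view} of agent $i$ on the word $\rho$. We write $\Sigma_{ij}=\Sigma_i\cap\Sigma_j$, and $P_{ij}$ for the projection onto $\Sigma_{ij}$. Both $i$ and $j$ can compute $P_{ij}(\rho)$ from their views.

An {\em instance} consists of these alphabets and of regular languages $K\subseteq L\subseteq\Sigma^*$. The language $L$ is the {\em plant}. Words in $K$ are {\em good} and words in $L-K$ are {\em bad}. The plant is {\em unrestricted} if $L=\Sigma^*$, which is the situation of agents who monitor a specification without relying on a model of the system.

We use the closure of regular languages under Boolean operations, projection and inverse projection~\cite{HU}, and the following standard fact.

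\begin{lemma}
\label{lem_glue}
If $u\in\Sigma_i^*$ and $v\in\Sigma_j^*$ satisfy $P_{ij}(u)=P_{ij}(v)$, then some $\rho\in\Sigma^*$ has $P_i(\rho)=u$ and $P_j(\rho)=v$.
\end{lemma}
\begin{proof}
Let $c_1\cdots c_r$ be the common projection. Write $u=u_0c_1u_1\cdots c_ru_r$ and $v=v_0c_1v_1\cdots c_rv_r$, where no $u_t$ or $v_t$ contains an event of $\Sigma_{ij}$. Take $\rho=u_0v_0\,c_1\,u_1v_1\cdots c_r\,u_rv_r$.
\end{proof}

\subsection{Previous work: at least one can tell (OCT)}

\begin{definition}[OCT~\cite{TR}]
Agent $i$ {\em can tell} on $\rho\in L$ if the words $\rho'\in L$ with $P_i(\rho')=P_i(\rho)$ are either all good or all bad. An instance satisfies {\em OCT} if on every $\rho\in L$ some agent can tell.
\end{definition}

\begin{definition}[Observers~\cite{TR}]
Functions $f_i:\Sigma_i^*\to\{Y,N,U\}$, for $i\in[n]$, are {\em observers} for an instance if the following hold for every $\rho\in L$:
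\begin{itemize}
\item if $f_i(P_i(\rho))=Y$ for some $i$ then $\rho$ is good, and if $f_i(P_i(\rho))=N$ for some $i$ then $\rho$ is bad;
\item $f_i(P_i(\rho))\ne U$ for at least one $i$.
\end{itemize}
We write $Y_i=f_i^{-1}(Y)$ and $N_i=f_i^{-1}(N)$. The observers are {\em finite-state} if all these languages are regular.
\end{definition}

\begin{theorem}[\cite{TR}]
\label{thm_TR}
An instance satisfies OCT iff it has observers, and in that case it has finite-state observers.
\end{theorem}

Tripakis and Rudie also prove that OCT is decidable. They show that it is strictly stronger than {\em joint observability}~\cite{TripakisIPL}, which only requires the $n$ views together to determine whether a word of $L$ is good.

\section{Polling: {\em How Many Must Be Asked}}

\subsection{The polling problem}

The operator knows the instance, but sees nothing of the word $\rho\in L$ that has occurred.

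\begin{definition}[Polling Strategies]
A {\em poll} of agent $i$ returns $P_i(\rho)$. A {\em deterministic strategy} decides, from the replies received so far, either to poll an agent or to stop with the verdict ``good'' or ``bad''. It must stop with the correct verdict on every $\rho\in L$. A {\em randomized strategy} is a probability distribution over deterministic strategies.

For a given instance, $D$ is the least worst-case number of polls of a deterministic strategy, and $R$ is the infimum, over randomized strategies, of the worst-case expected number of polls.
\end{definition}

In both cases the worst case is taken over $\rho\in L$, so no distribution on behaviors is assumed. Under OCT we have $R\le D\le n$. Letting a poll return the entire view makes our lower bounds stronger. Our randomized strategy will need only $2n$ bits per reply (Section~\ref{sec_finite}).

All our lower bounds use the fact that a strategy cannot stop while a good word and a bad word both agree with the replies it has received.

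\subsection{What an agent knows when it cannot tell}

Fix observers $f_1,\dots,f_n$. We call the statements ``$P_j(\rho)\in Y_j$'' and ``$P_j(\rho)\in N_j$'' the two {\em claims} of agent $j$, and refer to them simply as $Y_j$ and $N_j$.

\begin{definition}[Refutation and Coherence]
Agent $i$ {\em refutes} a claim $C\in\{Y_j,N_j\}$ on $\rho$ if $P_{ij}(\rho)\notin P_{ij}(C)$. The observers are {\em coherent} if there are no $\rho\in\Sigma^*$ and $i,j\in[n]$ with $P_i(\rho)\in Y_i$ and $P_j(\rho)\in N_j$.
\end{definition}

A refuted claim is false, and the view of an agent determines which claims it refutes. Observers never disagree on words of $L$, and coherence asks the same for words outside $L$. In particular, {\em for an unrestricted plant all observers are coherent}.

\begin{lemma}
\label{lem_refute}
The observers are coherent iff
\begin{equation}
\label{eq_disjoint}
\forall i,j\in[n]:\quad P_{ij}(Y_i)\cap P_{ij}(N_j)=\emptyset .
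\end{equation}
In that case, for every $\rho\in\Sigma^*$ and all $i,j\in[n]$, agent $i$ refutes $N_j$ on $\rho$ or agent $j$ refutes $Y_i$ on $\rho$.
\end{lemma}
\begin{proof}
If $P_i(\rho)\in Y_i$ and $P_j(\rho)\in N_j$, then $P_{ij}(\rho)$ lies in the intersection in~(\ref{eq_disjoint}). Conversely, if $u\in Y_i$ and $v\in N_j$ have the same projection onto $\Sigma_{ij}$, then Lemma~\ref{lem_glue} gives a word that violates coherence. The last statement holds because $P_{ij}(\rho)$ cannot belong to both of two disjoint sets.
\end{proof}

\subsection{Randomized polling}

Lemma~\ref{lem_refute} does not promise that any particular agent refutes many claims. It does promise this for a suitably chosen random agent.

\begin{theorem}
\label{thm_random}
Suppose that an instance has coherent observers, as it does whenever $L=\Sigma^*$ and OCT holds. Then
$$R\le 2\log_2 n+2 .$$
The strategy that achieves this makes more than $t$ polls with probability at most $n^22^{-t}$, for every integer $t\ge0$ and every $\rho\in L$.
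\end{theorem}
\begin{proof}
The strategy keeps the set $A$ of agents whose $Y$-claim has not yet been refuted, and the set $B$ of agents whose $N$-claim has not yet been refuted. Initially $A=B=[n]$. Each round is as follows:
\begin{enumerate}
\item Choose $A$ or $B$ by a fair coin, and poll a uniformly random member $h$ of the chosen set.
\item If $f_h(P_h(\rho))\ne U$, stop with the corresponding verdict.
\item Remove from $A$ every $i$ such that $h$ refutes $Y_i$. Remove from $B$ every $j$ such that $h$ refutes $N_j$.
\item If $A$ is empty, stop with ``bad''. If $B$ is empty, stop with ``good''.
\end{enumerate}
An agent with output $U$ refutes both of its own claims, so the strategy always stops. If $\rho$ is good, then some claim $Y_i$ is true and $i$ never leaves $A$. Likewise, if $\rho$ is bad, then $B$ never becomes empty. Hence the verdict is correct.

Fix $\rho\in L$. Let $\Phi_t$ be the value of $|A||B|$ after $t$ rounds, with $\Phi_t=0$ once the strategy has stopped. Consider a round that starts with sets $A,B$, and put
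$$
x=|\{(i,j)\in A\times B : i\text{ refutes }N_j\}|,\qquad
y=|\{(i,j)\in A\times B : j\text{ refutes }Y_i\}| .
$$
By Lemma~\ref{lem_refute}, $x+y\ge|A||B|$. A random member of $A$ refutes, on average, the $N$-claims of $x/|A|$ members of $B$. So if the coin selects $A$, the expected new value of $\Phi$ is at most $|A||B|-x$. If it selects $B$, that value is at most $|A||B|-y$. The average of these two bounds is at most $|A||B|/2$. It follows that $\mathrm{E}[\Phi_t]\le n^22^{-t}$.

More than $t$ polls are made only if $\Phi_t\ge1$, which has probability at most $n^22^{-t}$. Let $t_0=\lceil 2\log_2n\rceil=2\log_2n+\theta$, with $0\le\theta<1$. The expected number of polls is at most
$$
t_0+\sum_{t\ge t_0}n^22^{-t}=2\log_2n+\theta+2^{1-\theta}\le2\log_2n+2,
$$
since $\theta+2^{1-\theta}$ is convex and equals $2$ at $\theta=0$ and at $\theta=1$.
\end{proof}

\subsection{Three agents per event: all may have to be asked}

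We now show that Theorem~\ref{thm_random} is optimal up to a constant factor, and that it has no deterministic counterpart. The difficulty is that, with an unrestricted plant, someone must be able to tell on {\em every} word, including words that bear no resemblance to the ones we use for the lower bound. We let agents pass the responsibility for the verdict to one another, and we use the order of events to prevent it from being passed around a cycle.

\begin{theorem}
\label{thm_three}
For every $n\ge2$ there is an instance with $n$ agents that satisfies OCT, in which $L=\Sigma^*$, $K$ is prefix-closed, $|\Sigma|\le n^3$, every event is observed by at most three agents, and
$$
D=n,\qquad R\ge 1+\frac12+\dots+\frac1n>\ln n .
$$
\end{theorem}
\begin{proof}
The events are
$$
g_j,\qquad a_{ij}\ \ (i\ne j),\qquad b_{ijk}\ \ (i\ne j,\ j\ne k),
$$
with indices in $[n]$. We allow $i=k$ in $b_{ijk}$. Each event is observed exactly by the agents that appear among its indices. There are $n+n(n-1)+n(n-1)^2\le n^3$ events.

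For $i\ne j$, say that $i$ {\em defers to} $j$ in a word $\rho$ if $a_{ij}$ occurs in $\rho$, and the part of $\rho$ before its first occurrence
\begin{itemize}
\item contains $b_{hij}$ for every $h\ne i$, and
\item contains $b_{ijk}$ for no $k\ne j$.
\end{itemize}
All events in this condition belong to $\Sigma_{ij}$, so both $i$ and $j$ know whether $i$ defers to $j$. Call $j$ a {\em witness} in $\rho$ if $g_j$ occurs in $\rho$ and every other agent defers to $j$. Whether $j$ is a witness depends only on $P_j(\rho)$.

Let $K$ be the set of words with no witness. Membership in $K$ depends only on the sequence of first occurrences of events, so $K$ is regular. A witness remains a witness when the word is extended, so $K$ is prefix-closed.

\medskip\noindent
\underline{OCT holds}

\smallskip
On a bad word, a witness can tell. Let $\rho$ be good. Suppose that $i$ defers to $j$ and $j$ defers to $k$, possibly with $k=i$. Then $b_{ijk}$ occurs before the first $a_{jk}$, but not before the first $a_{ij}$. Hence the first $a_{ij}$ precedes the first $a_{jk}$. The relation ``defers to'' therefore has no cycle, and so some agent $i$ defers to nobody.

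Let $\rho'$ be any word with $P_i(\rho')=P_i(\rho)$. Agent $i$ defers to nobody in $\rho'$, so no other agent is a witness in $\rho'$. Agent $i$ is not a witness in $\rho'$ either, since it is not one in $\rho$. Thus $\rho'$ is good, and $i$ can tell on $\rho$.

\medskip\noindent
\underline{A family of words}

\smallskip
Let $\pi=(\pi_1,\dots,\pi_n)$ be an ordering of the agents. For $i=\pi_t$ and $S=\{\pi_{t+1},\dots,\pi_n\}$, define the block
$$
u_t=\Big(\prod_{h,j\in S}b_{hij}\Big)\Big(\prod_{j\in S}a_{ij}\Big)\Big(\prod_{j,k\in S,\ j\ne k}b_{ijk}\Big),
$$
where each product is a concatenation in lexicographic order. Let $\rho_\pi=u_1u_2\cdots u_n$.

We claim that in $\rho_\pi$ the agent $i=\pi_t$ defers to every $j$ that comes after it in $\pi$. The event $a_{ij}$ occurs exactly once, in $u_t$. Let $h\ne i$. If $h$ comes after $i$, then $b_{hij}$ is in the first factor of $u_t$. If $h$ comes before $i$, then $b_{hij}$ is in the third factor of the block of $h$. In both cases it precedes $a_{ij}$. An event $b_{ijk}$ can occur only in the third factor of $u_t$ or in the first factor of the block of $j$, and both of these follow $a_{ij}$. This proves the claim.

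Consequently $\rho_\pi g_{\pi_n}$ is bad. The word $\rho_\pi$ is good, as it contains no event $g_j$. Only agent $\pi_n$ distinguishes these two words, which gives the first of two properties:
\begin{enumerate}
\item[(P1)] On $\rho_\pi$, every deterministic strategy polls $\pi_n$.
\item[(P2)] The view of $\pi_t$ on $\rho_\pi$ is determined by $(\pi_1,\dots,\pi_t)$.
\end{enumerate}
Property (P2) holds because $(\pi_1,\dots,\pi_t)$ determines $u_1,\dots,u_t$, and $\pi_t$ observes no event of a later block.

\medskip\noindent
\underline{Deterministic strategies}

\smallskip
Take a deterministic strategy, which we may assume never polls an agent twice. Build $\pi$ while running it: let $\pi_t$ be the $t$-th agent polled, and reply as prescribed by (P2). Suppose that the strategy stops after fewer than $n$ polls, and complete $\pi$ arbitrarily. The replies given are those of $\rho_\pi$, and $\pi_n$ has not been polled, which contradicts (P1). Hence $D=n$.

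\medskip\noindent
\underline{Randomized strategies}

\smallskip
It suffices to bound the expected number of polls of each deterministic strategy on $\rho_\pi$, for uniformly random $\pi$. Let a poll of $\pi_t$ disclose all of $(\pi_1,\dots,\pi_t)$. By (P2), this determines the reply. Given everything disclosed so far, the $r$ agents outside the longest disclosed prefix are in uniformly random order. Polling an agent inside that prefix leaves $r$ unchanged. Polling an agent outside it replaces $r$ by a uniformly random element of $\{0,\dots,r-1\}$. By (P1), the strategy continues until $r=0$.

The expected number $E_r$ of polls of the second kind, starting from $r$, satisfies $E_0=0$ and $E_r=1+(E_0+\dots+E_{r-1})/r$. This gives $E_r=E_{r-1}+1/r$, so $R\ge E_n=1+\frac12+\dots+\frac1n$.
\end{proof}

On $\rho_\pi$, every observer other than that of $\pi_n$ must output $U$. If polls returned only $Y$, $N$ or $U$, even a randomized strategy would therefore need at least $(n+1)/2$ polls on average over $\pi$. The saving in Theorem~\ref{thm_random} comes from information that the output $U$ discards.

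\subsection{Two agents per event: two are enough}

The events $b_{ijk}$ shared by three agents cannot be avoided. Without such events, OCT on an unrestricted plant makes all but two of the agents redundant for the operator.

\begin{theorem}
\label{thm_two}
Suppose that $L=\Sigma^*$, that every event is observed by at most two agents, and that OCT holds. Then there are agents $p,q$ such that, for all $\rho\in\Sigma^*$, the views $P_p(\rho)$ and $P_q(\rho)$ together determine whether $\rho\in K$. In particular, $D\le2$.
\end{theorem}
\begin{proof}
Fix observers. They are coherent, so~(\ref{eq_disjoint}) holds. Let $I=\{i:Y_i\ne\emptyset\}$ and $J=\{j:N_j\ne\emptyset\}$. A word is good iff some member of $I$ outputs $Y$, so we are done if $|I|\le2$. Symmetrically, we are done if $|J|\le2$. Assume from now on that $|I|,|J|\ge3$. We consider only the nonempty claims, since the others are never true.

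Call an unordered pair $ij$ of distinct agents a {\em link}. A word $w\in\Sigma_{ij}^*$ placed on this link {\em refutes} a claim $C$ of $i$ or of $j$ if $w\notin P_{ij}(C)$. By hypothesis, different links have disjoint alphabets. So if we place a word $w_{ij}$ on each link, the concatenation $\rho$ of these words satisfies $P_{ij}(\rho)=w_{ij}$ for all links. Some claim is true on $\rho$, and therefore:
\begin{equation}
\label{eq_survive}
\text{no placement of one word on each link refutes all the claims.}
\end{equation}
We use two facts about a single link.
\begin{enumerate}
\item[(a)] {\em If $i\in I$ and $j\in J$ are distinct, then link $ij$ can be used to refute $Y_i$, or to refute $N_j$, as we choose.}

By~(\ref{eq_disjoint}), a word of $P_{ij}(N_j)$ refutes $Y_i$, and a word of $P_{ij}(Y_i)$ refutes $N_j$.

\item[(b)] {\em If $i,j\in I\cap J$ are distinct, then link $ij$ has at least one of two types. Type~A: some word refutes both $Y_i,N_i$, and some word refutes both $Y_j,N_j$. Type~B: some word refutes both $Y_i,Y_j$, and some word refutes both $N_i,N_j$.}

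Form a $2\times2$ table with rows $Y_i,N_j$ and columns $N_i,Y_j$. Mark a cell if some word refutes both its row and its column. By~(\ref{eq_disjoint}), every word refutes a row and a column. By~(a), each of the four claims is refuted by some word. So every row and every column contains a mark. One of the two diagonals must then be fully marked, since an unmarked cell from each diagonal would make up an unmarked row or column. The two diagonals are the two types.
\end{enumerate}

We first show that $|I\cup J|=3$. Suppose that $|I\cup J|\ge4$. We find four agents, renumbered $1,2,3,4$, with $1\in I$ and $2\in J$, all of whose claims can be refuted using the links among them. For every other agent $h$, fact~(a) then lets us refute $Y_h$ on link $h2$ if $h\in I$, and $N_h$ on link $h1$ if $h\in J$. This contradicts~(\ref{eq_survive}). There are three cases.
\begin{itemize}
\item $|I\cap J|\le1$: Take $1,3\in I-J$ and $2,4\in J-I$. By~(a), the links $12,23,34,41$ can refute $Y_1,N_2,Y_3,N_4$, respectively.

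\item $|I\cap J|=2$: Take $1,2\in I\cap J$, $3\in I-J$ and $4\in J-I$. By~(a), the links $14,13,12,23,34,24$ can refute $Y_1,N_1,Y_2,N_2,Y_3,N_4$, respectively.

\item $|I\cap J|\ge3$: Take $1,2,3\in I\cap J$ and a further agent $4\in I\cup J$. By the symmetry between $Y$ and $N$, assume $4\in J$. After renumbering $1,2,3$, the links among these three agents can refute all their claims except possibly $Y_2$:
\begin{itemize}
\item If all three links have type~A, use $12,23,31$ against both claims of $1,2,3$, respectively.
\item Otherwise we may assume that $23$ has type~B, and we use it against $N_2,N_3$. If $12$ and $13$ both have type~B, use $12$ against $N_1$ and $13$ against $Y_1,Y_3$. If not, exchange $2$ and $3$ if necessary so that $12$ has type~A. Use $12$ against $Y_1,N_1$ and, by~(a), use $13$ against $Y_3$.
\end{itemize}
Now use $24$ against $Y_2$, use $14$ against $N_4$ and, if $4\in I$, use $34$ against $Y_4$.
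\end{itemize}

We may thus assume that $I=J=\{1,2,3\}$. If all three links among these agents had type~A, they could refute all claims, contrary to~(\ref{eq_survive}). So assume that $23$ does not have type~A.

Suppose that the views of $1$ and $2$ do not determine the verdict. Then they are the same on some good word $\rho$ and some bad word $\rho'$. Neither $1$ nor $2$ can tell on these words, so $P_3(\rho)\in Y_3$ and $P_3(\rho')\in N_3$. The word $P_{23}(\rho)=P_{23}(\rho')$ belongs to both $P_{23}(Y_3)$ and $P_{23}(N_3)$, and by~(\ref{eq_disjoint}) it refutes both $N_2$ and $Y_2$. In the same way, if the views of $1$ and $3$ do not determine the verdict, then some word on link $23$ refutes both $N_3$ and $Y_3$. Since $23$ does not have type~A, one of the pairs $\{1,2\}$ and $\{1,3\}$ determines the verdict.
\end{proof}

Theorem~\ref{thm_three} with $n=2$ shows that two polls may be necessary.

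\subsection{Comparison with decomposability and with modular plants}

OCT is the conjunction of two requirements: that some agent can tell on each bad word, and that some agent can tell on each good word. The first is {\em decomposability} of $K$~\cite{RW,TR}. It does not suffice for Theorem~\ref{thm_random}. Let $\Sigma=\{g_1,\dots,g_n\}$, $\Sigma_i=\{g_i\}$, $L=\Sigma^*$ and $K=\{\epsilon\}$. Some agent can tell on each bad word, but on $\epsilon$ every strategy must poll all $n$ agents.

Some hypothesis on the plant is also needed. Call a plant {\em modular} if $L=\bigcap_iP_i^{-1}(L_i)$ for regular languages $L_i\subseteq\Sigma_i^*$. Such a plant imposes only constraints that individual agents can check. Even so, the conclusions of Theorems~\ref{thm_random} and~\ref{thm_two} can both fail for it.

\begin{theorem}
\label{thm_ring}
For every $n\ge3$ there is an instance with $n$ agents and a modular plant, satisfying OCT, in which every event is observed by at most two agents, $D=n$, and $R\ge(n+1)/2$.
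\end{theorem}
\begin{proof}
Place the agents on a ring, with indices modulo $n$. We use a {\em test} named $0$, and a test for each pair $\{p,q\}$ of distinct agents. For each test $t$ there are events $e^t_1,\dots,e^t_n$, where $e^t_i$ is observed by $i$ and $i+1$. Agent $i$ also observes a private event $g_i$. Call $e^t_{i-1}e^t_i$ the {\em forward} word of agent $i$ in test $t$, and $e^t_ie^t_{i-1}$ its {\em backward} word.

For $s\in\{0,1\}$, let $w_i(s)$ be the concatenation of the following words, over the tests in a fixed order:
\begin{itemize}
\item in test $0$, the forward word if $s=0$ and the backward word if $s=1$;
\item in test $\{p,q\}$, the backward word if $i\in\{p,q\}$ and $s=0$, and the forward word otherwise.
\end{itemize}
Let $L_i=\{w_i(0),\,w_i(1),\,w_i(1)g_i\}$, and let $K$ consist of the words of $L$ that contain no event $g_i$.

A word of $L$ determines a bit $s_i$ for each agent, and contains each test event exactly once. The agents cannot all be forward in the same test $t$, since $e^t_1$ would then precede itself. Test $0$ thus forces some $s_j$ to be $1$, and test $\{p,q\}$ excludes $s_p=s_q=1$. So exactly one agent $j$ has $s_j=1$. This agent knows that no other $g_i$ has occurred, so it can tell. Hence OCT holds.

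Conversely, fix $j$, and set $s_j=1$ and $s_i=0$ for $i\ne j$. Since $n\ge3$, each test has both a forward and a backward agent. The order constraints of the test are then acyclic, so some ordering of its events satisfies them. Concatenating these orderings gives a good word $\rho_j$ such that $\rho_jg_j$ is bad. On $\rho_j$ a strategy must therefore poll $j$. Until it does so, every polled agent $i$ replies $w_i(0)$, whatever $j$ is. A deterministic strategy thus tries the agents in a fixed order. It needs $n$ polls for some $j$, and at least $(n+1)/2$ polls on average over $j$.
\end{proof}

\section{Finite implementation and small specifications}

\subsection{Finite-state replies}
\label{sec_finite}

The agents need not store or transmit their views.

\begin{theorem}
Suppose that an instance has coherent finite-state observers, as it does whenever $L=\Sigma^*$ and OCT holds. Then the strategy of Theorem~\ref{thm_random} can be run with replies of $2n$ bits, where the reply of agent $i$ is the label of the current state of a deterministic finite automaton (DFA) over $\Sigma_i$. Moreover, it is decidable whether given finite-state observers are coherent.
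\end{theorem}
\begin{proof}
The case $L=\Sigma^*$ is covered by Theorem~\ref{thm_TR}. For each claim $C\in\{Y_j,N_j\}$, the views on which $i$ refutes $C$ form the regular language $\{u\in\Sigma_i^*:P_{ij}(u)\notin P_{ij}(C)\}$. Agent $i$ runs the product of DFAs for these $2n$ languages, and reports which components accept. This report also determines the output of $f_i$, because an agent refutes one of its own claims exactly when that claim is false. The strategy uses nothing else. Finally, coherence is equivalent to~(\ref{eq_disjoint}), which is a finite list of emptiness tests for regular languages.
\end{proof}

We make no claim that these automata have polynomial size.

\subsection{Specifications with small automata}

The specification in Theorem~\ref{thm_three} keeps track of the order of many events. One might hope that deterministic strategies are efficient when $K$ has a small DFA, with a number of polls polylogarithmic in the numbers of agents, events and states. This is not so.

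\begin{theorem}
\label{thm_small}
Let $\ell\ge2$ and $k=2^\ell-1$. There is an instance satisfying OCT, with $L=\Sigma^*$, $|\Sigma|\le k^2$ and $n=\binom{k}{\ell}\le2^{\ell^2}$ agents, in which $K$ is prefix-closed and is recognized by a DFA with at most $2k^3$ states, and
$$
D\ge\frac{k-2}{\ell},\qquad R\le2\ell^2+2 .
$$
\end{theorem}
\begin{proof}
A word will describe a round-robin tournament among $k$ players. The events are a tick $\tau$ and an event $e_{pq}$ for each pair $1\le p<q\le k$. List these $M=\binom k2$ pairs by increasing $q$, and for equal $q$ by increasing $p$. The $t$-th {\em slot} of a word is the maximal tick-free factor that ends just before its $t$-th tick. If $(p,q)$ is the $t$-th pair, then $q$ beats $p$ when $e_{pq}$ occurs in slot $t$, and otherwise $p$ beats $q$. A word is bad if it has at least $M$ ticks and some player beats all the others. Extensions of bad words are bad, so $K$ is prefix-closed.

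While reading the slot of $(p,q)$, a DFA for $K$ remembers the number of the slot, whether $e_{pq}$ has occurred in it, whether $q$ is still unbeaten, and which player below $q$, if any, is still unbeaten. There is at most one such player, because the players below $q$ have all played one another. With two absorbing states for the final outcome, there are at most $4kM+2\le2k^3$ states.

There is one agent for each set $S$ of $\ell$ players. It observes $\tau$ and every $e_{pq}$ with $p\in S$ or $q\in S$. It thus knows the results of all games that involve a member of $S$. We check OCT by cases:
\begin{itemize}
\item There are fewer than $M$ ticks: Every agent can tell.
\item The tournament is complete and some player $p$ beats all others: Every agent $S$ with $p\in S$ can tell.
\item The tournament is complete and every player loses a game: Among any $r\ge1$ players, one beats at least $(r-1)/2$ of the others. Select such a player, and discard it together with the players it beats. At most $(r-1)/2$ players remain. Starting from $2^\ell-1$ players, none remain after at most $\ell$ selections. Let $S$ be an agent that contains the selected players. Each player outside $S$ loses to a member of $S$, and each member of $S$ loses some game. Agent $S$ sees all these losses, so it can tell.
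\end{itemize}
The bound on $R$ now follows from Theorem~\ref{thm_random}.

For the bound on $D$, consider only words that consist of exactly $M$ slots, each followed by its tick, in which the slot of $(p,q)$ is $e_{pq}$ or $\epsilon$. These words correspond to tournaments, and the view of $S$ is determined by the games that involve $S$. An adversary keeps a list of players, initially empty. When $S$ is polled, the adversary appends the members of $S$ that are not yet listed. It replies as if each listed player loses to all later players on the list and to all unlisted players. This agrees with all its earlier replies.

After $t$ polls with $t\ell\le k-3$, at least three players are unlisted, and no game between unlisted players has been decided. Letting one of them win all its games gives a bad word. Letting them beat one another around a cycle through all of them gives a good word. So the strategy cannot stop yet, and $D\ell\ge k-2$.
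\end{proof}

The logarithms of the numbers of agents, events and states are all $O(\ell^2)$, whereas $D$ is exponential in $\ell$.

\section{Related Work}

The closest work is~\cite{TR}, from which we take OCT and its three-valued observers. That paper concerns the existence of an agent who can tell, and does not consider the cost of obtaining the verdict. Studies of fusion rules, from~\cite{TripakisCDC05} to the recent undecidability result of Yin~\cite{Yin}, let every agent report to a fusion site and ask whether suitable local decisions exist. Inference-based architectures~\cite{KT} make use of what one agent knows about the decisions of others, in order to enlarge the class of solvable problems. We use such knowledge to decide whom to ask. We are not aware of earlier bounds on the number of agents that must be consulted under OCT.

The view of an agent who can tell plays the role of a certificate in decision tree complexity. Condition~(\ref{eq_disjoint}) is the analogue of the classical fact that certificates for opposite values of a total Boolean function conflict on a shared variable. When a query reads a single variable, that fact bounds the deterministic complexity by the square of the certificate size, and hence by the square of the zero-error randomized complexity (see~\cite{BI} and the survey~\cite{BdW}). Theorem~\ref{thm_three} shows that no such bound holds when queries are overlapping projections. There the function is total and a single query certifies each input, yet $D=n$ and $R=\Theta(\log n)$.

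Two combinatorial ingredients of our proofs are known. First, the refutations in Theorem~\ref{thm_random} can be arranged in a Boolean matrix that has an all-ones row or an all-zeros column. This is the setting of symmetric alternation~\cite{Canetti,RS}, and eliminating candidates in it by random sampling is the idea behind Cai's theorem~\cite{Cai}. Random elimination is also used to search tournaments~\cite{MPSS}. What we add is that OCT on an unrestricted plant always produces this structure. Second, Theorem~\ref{thm_small} uses the classical greedy construction of small dominating sets in tournaments (see~\cite{MV}). Its specification encodes the question whether a tournament has an unbeaten player, which is familiar from communication complexity~\cite{CMS,MPSS}.

Hoyrup~\cite{Hoyrup} studies which patterns of shared inputs allow local rules to generate a given set of output strings, including the strings with exactly one $1$. As in Theorems~\ref{thm_three} and~\ref{thm_two}, the rules must work on all inputs, and the pattern of sharing limits what they can do. The question there is which outputs can be generated, rather than how many local views must be inspected.

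\section{Conclusions}

For unrestricted plants satisfying OCT, the worst-case number of agents that must be asked is exactly $n$ for deterministic strategies and $\Theta(\log n)$ for randomized ones. Both worst cases already occur with three agents per event, while with two agents per event a fixed pair of agents suffices. We leave two questions open. One is the optimal constant in the randomized bound, which lies between $\ln n$ and $2\log_2n+2$. The other is whether an unrestricted plant satisfying OCT can force $n^{\Omega(1)}$ deterministic polls when the alphabet and the DFA for $K$ both have size polynomial in $n$.

\end{document}
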